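# Range Compression of the Neural Response without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouvrie, Poggio, Rosasco, Smale, and Wibisono proved that the derived kernel of a normalized hierarchical architecture saturates with depth, provided that its values are nonnegative and bounded away from zero at some layer. They asked what happens when negative values are allowed, and suggested that the answer would be probabilistic. We answer this question for max pooling. First, we show that when the templates are sampled from mixing data, range compression occurs almost surely and at a doubly exponential rate. This holds for every initial feature map, every number of templates, and every normalized Lipschitz kernel. Second, we show that when the pooling windows contain enough independent patches, compression begins within $O(\log d)$ layers, where $d$ is the dimension of the initial features. This bound is deterministic for exhaustive templates and holds with high probability for sufficiently many sampled templates. Finally, we give examples showing that the hypotheses on the templates, the data, and the pooling function cannot be dropped.

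**Contents**

1. Introduction
2. A Framework for Architectures with Negative Values
3. Range Compression: Almost Sure Convergence
4. Range Compression: Logarithmic Depth
5. Conclusions and Open Questions

Appendices A, B, C; References

## 1 Introduction

A hierarchical architecture encodes its input by repeatedly comparing patches with templates, pooling the scores, and normalizing. Smale et al. [13] formalized this process through the neural response and the derived kernel. A basic limitation of the construction is *range compression*: after a few layers, all inputs receive nearly the same encoding. The known explanation of this effect relies on positivity. The purpose of this paper is to show that max pooling produces the same effect whatever the signs of the features.

### 1.1 Background and Motivation

Let $K_m$ be the normalized derived kernel at layer $m$, and let $\delta(K_m)$ be its infimum. Bouvrie et al. [3, Theorem 3.6] proved that

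$$\delta(K_{m+1})\ge \frac{2\delta(K_m)}{1+\delta(K_m)^2}$$

for nonnegative architectures with strongly bounded pooling, convex templates, and a feature map that is 1-Lipschitz in the normalized metric. Hence $\delta(K_m)\to1$ as soon as one of these numbers is positive.

The theorem gives no compression while some pair of inputs is orthogonal or negatively correlated. When $\delta$ is small and positive, the bound needs about $\log_2(1/\delta)$ layers to become effective. Section 3.5 of [3] leaves the case of negative values open.

Later work on degeneration with depth has mostly concerned weights drawn independently of the data. In infinitely wide fully connected networks, the correlation of two inputs then follows a scalar recursion, studied by Poole et al. [12], Martens et al. [9], and Joudaki and Hofmann [8]. At finite width, Daneshmand et al. [4] use products of random matrices, and Avelin and Karlsson [1] use ergodic theorems for nonexpansive maps. Dong et al. [5] prove a doubly exponential loss of rank for pure attention.

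These results do not apply to the derived kernel. Its templates are themselves encoded data, so each kernel value depends on the whole kernel at the preceding layer. To our knowledge, [3, Theorem 3.6] has remained the best result for normalized kernels in this model.

### 1.2 Contributions and Organization of this Paper

The body of the paper contains the statements. Each section has an appendix containing its proofs.

**Section 2 – A framework for architectures with negative values.** We recall the model, define range compression on typical inputs, and introduce two conditions on the data.

**Section 3 – Almost sure convergence.** For max pooling and templates sampled from mixing data, we remove three hypotheses of [3, Theorem 3.6]: nonnegativity, the condition $\delta(K_m)>0$, and the bound on the Lipschitz constant. We also show why the statement has to be probabilistic.

**Section 4 – Logarithmic depth.** We bound the layer at which compression starts in terms of the initial dimension alone. This is the harder result. It rests on a replacement for $\delta$ that is positive for every kernel and grows geometrically under max pooling.

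## 2 A Framework for Architectures with Negative Values

### 2.1 Neural Response and Derived Kernel

We follow the notation of [3, 13]. Layer $m\in\mathbb N$ has a patch $v_m$, a space $\mathrm{Im}(v_m)$ of functions on $v_m$, and a finite nonempty set $H_m$ of transformations $h\colon v_m\to v_{m+1}$. If $f\in\mathrm{Im}(v_{m+1})$ and $h\in H_m$, then $f\circ h\in\mathrm{Im}(v_m)$. The data at layer $m$ are described by a probability measure $\mu_m$ on $\mathrm{Im}(v_m)$. All sets and maps are assumed measurable.

Let $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a kernel on $\ell^2\setminus\{0\}$ with $\|\Phi(x)\|=1$, and write $\widehat x=x/\|x\|$. The initial feature map $N_1\colon\mathrm{Im}(v_1)\to\ell^2\setminus\{0\}$ is arbitrary. Given a finite nonempty multiset $\mathcal T_m$ of elements of $\mathrm{Im}(v_m)$, the derived kernel and the next neural response are

$$K_m(f,g)=K\big(N_m(f),N_m(g)\big),\qquad N_{m+1}(f)(y)=\max_{h\in H_m}K_m(f\circ h,y)\quad(y\in\mathcal T_m).$$

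In the terminology of [3], this is max pooling with templates of the first kind. A response that vanishes identically is replaced by the all-ones vector, so that it can be normalized.

We consider two choices of templates.

- **Sampled templates.** Each $\mathcal T_m$ consists of $T$ independent samples from $\mu_m$, drawn independently for different layers.
- **Exhaustive templates.** Each $\mathrm{Im}(v_m)$ is finite, $\mu_m$ is uniform, and $\mathcal T_m=\mathrm{Im}(v_m)$.

### 2.2 Dynamic Range on Typical Inputs

For $G\subseteq\mathrm{Im}(v_m)$, put

$$\delta(K_m;G)=\inf_{f,g\in G}K_m(f,g),\qquad G^\uparrow=\{f\in\mathrm{Im}(v_{m+1})\mid f\circ h\in G\text{ for some }h\in H_m\}.$$

Let $G^{(0)}=G$ and $G^{(i+1)}=(G^{(i)})^\uparrow$.

**Definition 2.1** (Compression)**.** *The architecture compresses from layer $m_0$ if there is a set $G\subseteq\mathrm{Im}(v_{m_0})$ such that*

$$\delta\big(K_{m_0+i};G^{(i)}\big)\ge1-2^{-2^i}\quad\text{for all }i\ge0,\qquad\lim_{i\to\infty}\mu_{m_0+i}\big(G^{(i)}\big)=1.$$

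The bound is uniform over all inputs that contain even one subpatch from $G$. In particular, compression implies that $K_m(f,g)\to1$ in probability for independent $f,g\sim\mu_m$.

### 2.3 Conditions on the Data

The first condition says that a pooling window has a better chance of meeting a given set than a single patch has.

**Definition 2.2** (Expanding data)**.** *The data are expanding if there is $0<c\le1$ such that, for every $m$ and every $G\subseteq\mathrm{Im}(v_m)$,*

$$\mu_{m+1}(G^\uparrow)\ge\mu_m(G)+c\,\mu_m(G)\big(1-\mu_m(G)\big).$$

It holds for mixing strings and images whenever the patch sizes grow geometrically.

**Proposition 2.3.** *Let $\mu_m$ be the law of a stationary random field on $\mathbb Z^q$ restricted to $v_m=\{1,\dots,\ell_m\}^q$, and let $H_m$ consist of all translations. Suppose that $\ell_{m+1}\ge(1+\varepsilon)\ell_m$ for a fixed $\varepsilon>0$. Suppose also that, for some integer $a\ge0$ and some $0\le\rho<1$, any two events determined respectively by the half-spaces $\{z_1\le0\}$ and $\{z_1>a\}$ have correlation at most $\rho$. Then the data are expanding.*

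Examples include i.i.d. letters or pixels, and stationary irreducible aperiodic Markov chains on a finite alphabet.

The second condition is stronger and is used only in Section 4.

**Definition 2.4** (Independent blocks)**.** *Layer $m$ has $k$ independent blocks of size at most $D$ if $H_m$ has a partition $B_1,\dots,B_k$, with $|B_i|\le D$ and with marked elements $h_i\in B_i$, such that the following holds. For $f\sim\mu_{m+1}$, each marked patch $f\circ h_i$ has law $\mu_m$ and is independent of the family $(f\circ h)_{h\notin B_i}$.*

**Example 2.5.** Consider strings of i.i.d. letters. If $H_m$ consists of $k$ translations with disjoint images, there are $k$ independent blocks of size 1.

If $H_m$ consists of all translations, there are $\lfloor|H_m|/(2|v_m|-1)\rfloor$ independent blocks, provided this number is positive. To obtain them, split the translations into runs of length $2|v_m|-1$, mark the middle of each run, and add any remaining translations to the last run.

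## 3 Range Compression: Almost Sure Convergence

### 3.1 Sampled Templates

Our first result places no restriction on the signs of the features or on the number of templates.

**Theorem 3.1.** *Consider an architecture with expanding data and $T\ge1$ sampled templates at each layer. Assume that, for some finite $L$,*

$$\|\Phi(x)-\Phi(y)\|\le L\max\big\{\|\widehat x-\widehat y\|,\ \|x-y\|\big\}\quad\text{for all }x,y\in\ell^2\setminus\{0\}.\tag{1}$$

*Then, for every initial feature map, the architecture almost surely compresses from some layer.*

**Example 3.2.** The normalized inner product satisfies (1) with $L=1$. The Gaussian kernels $e^{-\gamma\|\widehat x-\widehat y\|^2}$ and $e^{-\gamma\|x-y\|^2}$ satisfy it with $L=\sqrt{2\gamma}$, because $2-2e^{-z}\le2z$. Theorem 3.1 therefore covers both of them for every $\gamma>0$. Theorem 3.6 of [3] covers the first only for $\gamma\le1/2$, and does not cover the second.

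### 3.2 Necessity of the Hypotheses

In a positive architecture, [3, Theorem 3.6] applies to all inputs, all convex templates, all data, and many pooling functions. Each of these four features is lost when negative values are allowed.

**Proposition 3.3.** *Fix $k\ge2$. Let $\mathrm{Im}(v_m)$ consist of all strings of length $k^{m-1}$ over $\{-1,1\}$, with the uniform measure, and let $H_m$ consist of $k$ disjoint translations. These data are expanding. Use the normalized inner product and $N_1(a)=a$.*

*(a) With exhaustive templates, or with one template per layer, $\delta(K_m)=-1$ for all $m$.*

*(b) For a suitable deterministic choice of templates, the architecture does not compress.*

*(c) If $\mu_m$ is changed to the uniform measure on the two constant strings, the architecture with sampled templates does not compress.*

*(d) If $k$ is odd and max pooling is changed to average pooling, the architecture does not compress for any choice of the $\mathcal T_m$.*

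### 3.3 Discussion

The proof of Theorem 3.1 waits for the templates to fall into one small cluster. For large $T$ this event may be extremely rare, so the proof gives no useful bound on the depth. It also says nothing about exhaustive templates. The next section identifies a different mechanism, which needs no rare event.

## 4 Range Compression: Logarithmic Depth

### 4.1 Setting and Preliminaries

In this section we use the same assumption on the kernel as [3, Theorem 3.6]:

$$\|\Phi(x)-\Phi(y)\|\le\|\widehat x-\widehat y\|,\qquad\text{or equivalently,}\qquad K(x,y)\ge\langle\widehat x,\widehat y\rangle.\tag{2}$$

By Proposition 3.3(a), the infimum of $K_m$ cannot measure progress towards compression. We use the following two quantities in its place.

**Definition 4.1** (Mean and coherence)**.** *The mean and the coherence of $K_m$ are*

$$\kappa_m=\iint K_m\,d\mu_m\,d\mu_m,\qquad P_m=\sup_{w\ge0,\ \|w\|_{L^2(\mu_m)}\le1}\iint w(f)w(g)K_m(f,g)\,d\mu_m(f)\,d\mu_m(g).$$

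The coherence is the optimal value in nonnegative principal component analysis (see [10]). Clearly $\delta(K_m)\le\kappa_m\le P_m\le1$. Unlike the other two quantities, the coherence has a positive lower bound that depends only on the dimension: if $N_1$ takes values in $\mathbb R^d$, then $P_1\ge1/(2d)$.

### 4.2 The Depth at Which Compression Begins

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Assume (2), and let $N_1\colon\mathrm{Im}(v_1)\to\mathbb R^d\setminus\{0\}$ be arbitrary. Suppose that each layer $m$ has $k_m$ independent blocks of size at most $D_m$, where*

$$k_m\ge200\min\{D_m,d\}.$$

*(a) With exhaustive templates, the architecture compresses from a layer $m_0\le C(1+\log d)$.*

*(b) With $T$ sampled templates at each layer, the same holds with probability at least $1-Cd^2/T$.*

*In both cases the sets in Definition 2.1 can be chosen so that $\mu_{m_0+i}(G^{(i)})\ge1-2^{-2^i}$.*

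Together with Example 2.5, this gives a deterministic statement about the string model of [3, Section 5].

**Corollary 4.3.** *Let $\mathrm{Im}(v_m)$ consist of all strings of length $|v_m|$ over a finite alphabet. Use exhaustive templates and the normalized inner product. Suppose that at each layer one of the following holds:*

1. *$H_m$ consists of at least 200 translations with pairwise disjoint images;*
2. *$H_m$ consists of all translations, and $|v_{m+1}|\ge401d\,|v_m|$.*

*Then, for every initial feature map into $\mathbb R^d\setminus\{0\}$, the architecture compresses from a layer $m_0\le C(1+\log d)$.*

Theorem 4.2 follows from two layerwise bounds, both stated under its hypotheses. The first plays the role of the recursion for $\delta$ in [3].

**Proposition 4.4.** *Suppose $1/(2d)\le P_m\le3/4$. With exhaustive templates,*

$$P_{m+1}\ge1.04\,P_m.$$

*With sampled templates, conditionally on the earlier layers, this holds with probability at least $1-C_1/(TP_m^2)$, where $C_1$ is absolute.*

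The second takes over when the coherence is large. Let $\nu_m$ be the empirical measure of $\mathcal T_m$, and put $\widetilde\kappa_m=\iint K_m\,d\mu_m\,d\nu_m$.

**Proposition 4.5.** *There is an absolute constant $C_2$ such that, if $\kappa_m\ge1/4$, then*

$$1-\sqrt{\kappa_{m+1}}\le\tfrac{24}{25}\big(1-\sqrt{\kappa_m}\big)+C_2\,|\widetilde\kappa_m-\kappa_m|.$$

### 4.3 Discussion

The coherence grows for one of two reasons. If it is spread over many patches, then a pooling window usually contains a patch on the same side as a given template. The maximum then has a positive mean, and normalization amplifies it. If the coherence is carried by rare patches, then pooling makes those patches visible in many more inputs. Appendix C makes this alternative precise.

Theorem 4.2 also adds information for nonnegative architectures. Its depth bound does not involve $\delta(K_1)$, which may be arbitrarily small or zero.

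## 5 Conclusions and Open Questions

**Conclusions.** For max pooling, the question raised in [3] has an affirmative answer. Negative values do not prevent range compression when the templates are drawn from mixing data. With enough independent patches, they delay it by at most $O(1+\log d)$ layers.

**Open questions.**

- *Small windows.* We have not optimized the constant 200. Does Corollary 4.3 hold with two disjoint translations?
- *Slowly growing patches.* Proposition 2.3 requires geometric growth. Does compression occur for random strings when $|v_m|=m$?
- *Other normalizations.* The centered kernel of [3, Section 3.5] violates (1). Neither that kernel nor sigmoid normalization with negative values is treated here.

## A Appendix: A Framework for Architectures with Negative Values

*Proof of Proposition 2.3.* Let $\theta=\mu_m(G)$, $s=\ell_{m+1}-\ell_m$, and $I=\lceil(1+a)/\varepsilon\rceil$. Let $E_i$ be the event that the field on the cube $v_m+(is,0,\dots,0)$ belongs to $G$. Since $Is\ge(1+a)\ell_m\ge\ell_m+a$, the events $E_0$ and $E_I$ have correlation at most $\rho$. By stationarity,

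$$(1-\rho)\theta(1-\theta)\le\Pr(E_I\setminus E_0)\le\sum_{i=1}^I\Pr(E_i\setminus E_{i-1})=I\Pr(E_1\setminus E_0).$$

The cubes for $E_0$ and $E_1$ lie in $v_{m+1}$, so $\mu_{m+1}(G^\uparrow)\ge\theta+\Pr(E_1\setminus E_0)$. We can therefore take $c=(1-\rho)/I$. □

## B Appendix: Almost Sure Convergence

### B.1 Sampled Templates

The following lemma is a localized form of the hypercube argument in [3, Lemmas B.2 and B.3]. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

**Lemma B.1.** *Let $\nu$ be the empirical measure of $\mathcal T_m$. Suppose $\delta(K_m;G)\ge1-\eta$ and $\nu(G^c)\le p$, and put $q=\sqrt{\eta^2+4p}$. Then for all $f,g\in G^\uparrow$,*

$$\|\widehat N_{m+1}(f)-\widehat N_{m+1}(g)\|\le4q,\qquad\|N_{m+1}(f)-N_{m+1}(g)\|\le2q\sqrt{|\mathcal T_m|}.$$

*Proof.* Let $M=N_{m+1}(f)$. Since $f$ has a patch in $G$, we have $1-\eta\le M(y)\le1$ for each template $y\in G$. The other coordinates lie in $[-1,1]$. Thus $\|M-1\|_\nu\le q$, and

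$$\big\|M/\|M\|_\nu-1\big\|_\nu\le\big|1-\|M\|_\nu\big|+\|M-1\|_\nu\le2q.$$

The same bounds hold for $g$. Both claims follow from the triangle inequality, because the Euclidean norm is $\sqrt{|\mathcal T_m|}\,\|\cdot\|_\nu$. □

*Proof of Theorem 3.1.* Put $a=1+8L^2T$ and $\eta_i=2^{-2^i}/a$, so that $\eta_{i+1}=a\eta_i^2$. Recall that $1-K(x,y)=\frac12\|\Phi(x)-\Phi(y)\|^2$. By (1) and Lemma B.1 with $p=0$,

$$\delta(K_m;G)\ge1-\eta_i\ \text{ and }\ \mathcal T_m\subseteq G\quad\Longrightarrow\quad\delta(K_{m+1};G^\uparrow)\ge1-\eta_{i+1}.\tag{3}$$

The map $x\mapsto(x,\widehat x)$ sends $[-1,1]^T\setminus\{0\}$ to a bounded subset of $\mathbb R^{2T}$. By (1), we can therefore partition $[-1,1]^T\setminus\{0\}$ into $J=J(T,L)$ Borel sets, on each of which $K\ge1-\eta_0$.

Let $\mathcal F_m$ be generated by the templates at layers below $m$. For $m\ge2$, let $G_m$ be the preimage under $N_m$ of the first of these $J$ sets whose preimage has $\mu_m$-measure at least $1/J$. All the sets $G_m^{(i)}$ are determined by $\mathcal F_m$. By expansion, their measures $\theta_i$ are nondecreasing in $i$ and satisfy

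$$1-\theta_i\le(1-1/J)(1-c/J)^i.$$

Let $E_m$ be the event that $\mathcal T_{m+i}\subseteq G_m^{(i)}$ for every $i\ge0$. On $E_m$, the architecture compresses from layer $m$ by (3). Moreover,

$$\Pr(E_m\mid\mathcal F_m)=\prod_{i\ge0}\theta_i^T\ge\prod_{i\ge0}\big(1-(1-1/J)(1-c/J)^i\big)^T=:\pi>0,$$

and $\pi$ does not depend on $m$.

Let $E=\bigcup_mE_m$. Lévy's zero–one law [6] states that $\Pr(E\mid\mathcal F_m)\to\mathbf 1_E$ almost surely for every event $E$ in the $\sigma$-field generated by all the $\mathcal F_m$. Hence $\mathbf 1_E\ge\pi$ almost surely, and $\Pr(E)=1$. □

### B.2 Necessity of the Hypotheses

*Proof of Proposition 3.3.* A set of measure $\theta$ has $\mu_{m+1}(G^\uparrow)=1-(1-\theta)^k$, so the data are expanding with $c=1$. With one template per layer, induction shows that each response is a scalar $s_m(f)\in\{-1,1\}$, and $K_m(f,g)=s_m(f)s_m(g)$.

*(a) and (c).* All patches of a constant string are equal. If the two constant strings have opposite responses at one layer, they therefore have opposite responses at the next, provided those responses are nonzero. In each of the stated cases, some coordinate equals $\pm1$. So the two strings have kernel value $-1$ at every layer. In (c), each has mass $1/2$.

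*(b).* We use the familiar recursion for AND/OR trees [11]. Suppose both values of $s_m$ have probability at least $2^{-k}$, and let $\theta\ge1/2$ be the probability of a most likely value. Choose a single template with the other value. Then $s_{m+1}=-1$ has probability $\theta^k$, and $2^{-k}\le\theta^k\le1-2^{-k}$. By induction, $K_m=-1$ has probability at least $2^{-k}$ at every layer.

*(d).* Let $s_1=N_1$, and let $s_{m+1}(f)$ be the majority of the signs $s_m(f\circ h)$. If $K_m(f,g)=s_m(f)s_m(g)$, then $N_{m+1}(f)$ is a positive multiple of $s_{m+1}(f)\,(s_m(y))_{y\in\mathcal T_m}$. The product formula therefore holds at all layers. By symmetry, $K_m=-1$ has probability $1/2$. □

## C Appendix: Logarithmic Depth

### C.1 Setting and Preliminaries

Fix a layer $m$ and condition on all earlier templates. Write $X=\mathrm{Im}(v_m)$, $u=\Phi\circ N_m$, and $\bar u=\int u\,d\mu_m$. We drop the index $m$ from $\mu,\nu,P,\kappa,\widetilde\kappa,k,D,H$. Thus $K_m(x,y)=\langle u(x),u(y)\rangle$ and $\kappa=\|\bar u\|^2$.

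For $f\sim\mu_{m+1}$, let $x_i=f\circ h_i$ be the marked patches, and define

$$M(y)=\max_{h\in H}K_m(f\circ h,y)\quad(y\in X),\qquad\overline M(y)=\mathbb E\,M(y),\qquad Q=\mathbb E\|M\|_\mu^2.$$

The expectation $\mathbb E$ never includes the sampling of templates.

To divide $X$ into sets of equal measure, we replace it when necessary by $X\times[0,1]$ and give each marked patch an independent uniform label. The kernel ignores the labels.

**Lemma C.1.**

*(a) $P=\max_{\|e\|\le1}\int\langle u,e\rangle_+^2\,d\mu$. In particular, the positive and negative parts of $K_m(x,\cdot)$ each have squared $L^2(\mu)$ norm at most $P$, for every $x\in X$.*

*(b) Suppose $P>0$. Let $e$ attain the maximum, and put $\sigma=\langle u,e\rangle$ and $s=\sigma_+$. Then $\|s\|_\mu^2=P$ and $\langle K_m(x,\cdot),s\rangle_\mu=P\sigma(x)$.*

*(c) $\sqrt\kappa\ge2P-1$, and $P_1\ge1/(2d)$.*

*(d) For every bounded random variable $t\ge0$ defined jointly with $f$,*

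$$\|\mathbb E[tM]\|_\nu^2\le P_{m+1}\,\mathbb E\big[t^2\|M\|_\nu^2\big].$$

*Proof.* (a) We have

$$\sqrt P=\sup_w\Big\|\int wu\,d\mu\Big\|=\sup_e\sup_w\int w\langle u,e\rangle\,d\mu=\sup_e\|\langle u,e\rangle_+\|_\mu.$$

The last supremum is attained, by weak sequential compactness of the unit ball and dominated convergence. For the second assertion, take $e=\pm u(x)$.

(b) The vector $e$ has norm 1. The vector $\int su\,d\mu$ has inner product $P$ with $e$, and its norm is at most $\sqrt P\,\|s\|_\mu=P$. Hence it equals $Pe$.

(c) We may assume $P>0$. Since $s^2\le s\le\mathbf 1_{\{\sigma>0\}}$,

$$\sqrt\kappa\ge\int\sigma\,d\mu\ge\int s\,d\mu-\mu(\sigma<0)\ge P-(1-P).$$

Next, some coordinate vector $e$ of $\mathbb R^d$ has $\int\langle\widehat N_1,e\rangle^2d\mu_1\ge1/d$. Using $e$ or $-e$ in (a), we see that the kernel $\langle\widehat N_1(f),\widehat N_1(g)\rangle$ has coherence at least $1/(2d)$. Coherence is monotone under pointwise inequality of kernels, so (2) gives $P_1\ge1/(2d)$.

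(d) Put $\omega=t\|M\|_\nu$, and let $(f',\omega')$ be an independent copy of $(f,\omega)$. By (2),

$$\|\mathbb E[tM]\|_\nu^2=\mathbb E\big[\omega\omega'\langle\widehat N_{m+1}(f),\widehat N_{m+1}(f')\rangle\big]\le\mathbb E\big[\omega\omega'K_{m+1}(f,f')\big].$$

Apply Definition 4.1 to the weight $\mathbb E[\omega\mid f]$, whose second moment is at most $\mathbb E\omega^2$. □

### C.2 A Moment Inequality for Max Pooling

If $b\le M\le1$ pointwise, then $(1-M)(M-b)\ge0$. This observation underlies the Bhatia–Davis variance bound [2]. We need a version in which $M$ exceeds $b$ only on average. We obtain it by leaving out one group of patches at a time, in the spirit of Efron and Stein [7].

**Lemma C.2.** *Let $R\ge2$ and $j\ge1$ be integers with $jR\le k$, and put $\gamma=1/(R-1)$. Fix $y\in X$ and a rule that selects one element $x^*$ from $j$ independent samples of $\mu$. Put*

$$b=\mathbb E\,K_m(x^*,y),\qquad\psi=\frac{(1+\gamma)+(1-\gamma)b}{2}.$$

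*Then $\overline M(y)\ge b$, and*

$$\mathbb E\big[2\psi M(y)-M(y)^2\big]\ge(1+\gamma)b-\gamma b^2.\tag{4}$$

*Proof.* Merge the blocks into $R$ groups, each containing at least $j$ blocks. Applying Definition 2.4 to one marked patch at a time shows that the marked patches of a group are i.i.d. and jointly independent of all patches outside that group.

In group $a$, apply the rule to $j$ marked patches, and let $Y_a=1-K_m(x_a^*,y)$. Consider the nonnegative numbers $1-K_m(f\circ h,y)$. Let $W=1-M(y)$ be their minimum, $W_a$ their minimum over group $a$, and $W^{(a)}$ their minimum outside group $a$. Then $W\le W_a\le Y_a$, which gives $\overline M(y)\ge b$.

We also have $W^2\le Y_aW^{(a)}$, and the two factors are independent. Hence

$$\mathbb EW^2\le(1-b)\,\mathbb E\Big[\frac1R\sum_aW^{(a)}\Big].$$

Let $W'$ be the second smallest of $W_1,\dots,W_R$, counted with multiplicity. Then

$$\sum_aW^{(a)}=(R-1)W+W',\qquad(R-1)W'\le\sum_aY_a-W.$$

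It follows that $\frac1R\sum_aW^{(a)}\le(1-\gamma)W+\frac\gamma R\sum_aY_a$. Therefore

$$\mathbb EW^2\le(1-\gamma)(1-b)\,\mathbb EW+\gamma(1-b)^2.$$

Substituting $W=1-M(y)$ gives (4). □

We next choose a rule that prefers patches lying in the same cell as the template.

**Lemma C.3.** *Let $j,R$ be as above, and partition $X$ into $n\ge2$ cells $A_1,\dots,A_n$ of measure $1/n$. Let $\bar u_i$ be the mean of $u$ on $A_i$, and put*

$$V=\frac1n\sum_i\|\bar u_i\|^2,\quad r=\Big(1-\frac1n\Big)^{j-1},\quad w=(1-r)V+r\kappa,\quad\beta=\Big(\frac R{R-1}\Big)^2.$$

*Then $\|\overline M\|_\mu\ge w$, and*

$$\|\overline M\|_\mu^2\ge\frac{(Q+w)^2}{\beta+(4-\beta)w}.\tag{5}$$

*Proof.* For $y\in A_i$, select the first of the initial $j-1$ samples that lies in $A_i$. If there is none, select the last sample. Then $b(y)=\langle(1-r)\bar u_i+r\bar u,\,u(y)\rangle$. Consequently,

$$\int b\,d\mu=w,\qquad\int b^2d\mu\le\frac1n\sum_i\|(1-r)\bar u_i+r\bar u\|^2\le w,$$

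where the last step uses convexity. The first claim follows from $\overline M\ge b$.

Integrating (4) gives $2\langle\psi,\overline M\rangle_\mu\ge Q+w$. Since $\beta=(1+\gamma)^2$, we also have

$$4\|\psi\|_\mu^2\le(1+\gamma)^2+2(1-\gamma^2)w+(1-\gamma)^2w=\beta+(4-\beta)w.$$

Now (5) follows from the Cauchy–Schwarz inequality. □

### C.3 Growth of the Coherence

*Proof of Proposition 4.4.* We first construct a bounded random variable $t\ge0$, not depending on $\mathcal T_m$, such that

$$\mathbb Et^2=1,\qquad\|\mathbb E[tM]\|_\mu^2\ge\frac{P^2}4,\qquad\|\mathbb E[tM]\|_\mu^2\ge1.05\,P\;\mathbb E\big[t^2\|M\|_\mu^2\big].\tag{6}$$

Take $e,\sigma,s$ from Lemma C.1(b). Let $n=20\min\{D,d\}$, so that $k\ge10n$. Partition $X$ into cells $A_1,\dots,A_n$ of equal measure, in decreasing order of $\sigma$, and put

$$\Lambda=\int_{A_1}s^2\,d\mu\le\frac1n.$$

On $A_{i+1}$ we have $\sigma\le\langle\bar u_i,e\rangle$, and hence $s\le\|\bar u_i\|$. Summing over $i$ gives

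$$V\ge P-\Lambda.\tag{7}$$

**Case 1: $\Lambda\le2P/5$.** Apply Lemma C.3 with $j=2n$ and $R=5$. Here $r\le e^{-2+1/n}\le e^{-1.95}<1/7$. By (7),

$$w\ge\frac67\max\Big\{\frac{3P}5,\ P-\frac1{20}\Big\}\ge\frac P2.$$

Since $(Q+w)^2\ge4wQ$ and $\beta=25/16$, inequality (5) gives

$$\|\overline M\|_\mu^2\ge F(w)\,Q,\qquad F(w)=\frac{64w}{25+39w}.$$

The function $F$ is increasing and concave. The first lower bound on $w$ is affine in $P$ on each of $[0,1/8]$ and $[1/8,3/4]$. To prove $F(w)\ge1.05P$, it therefore suffices to check the three endpoints:

$$F(0)=0,\qquad F\Big(\frac9{140}\Big)=\frac{576}{3851}>1.05\cdot\frac18,\qquad F\Big(\frac35\Big)=\frac{96}{121}>1.05\cdot\frac34.$$

Together with $\|\overline M\|_\mu\ge w\ge P/2$, this proves (6) with $t=1$.

**Case 2: $\Lambda>2P/5$ and $Q\ge1.55P$.** Since $\Lambda\le1/20$, we have $\kappa\le P<1/8$. Apply Lemma C.3 with $j=1$ and $R=20$. Then $w=\kappa$, $\beta=400/361$, and $\beta+(4-\beta)w<1.47$. Therefore

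$$\|\overline M\|_\mu^2\ge Q^2/1.47\ge1.05\,PQ\ge P^2.$$

Again (6) holds with $t=1$.

**Case 3: $\Lambda>2P/5$ and $Q<1.55P$.** If $n=20d$, then $\Lambda\le1/(20d)\le P/10$, which is excluded. So $n=20D$, and $n\Lambda>8DP$.

Let $t_0=s(x_i)$, where $i$ is the first index in $\{1,\dots,n\}$ with $x_i\in A_1$. Put $t_0=0$ if there is no such index. Then

$$\mathbb Et_0^2=\Lambda\sum_{i=1}^n\Big(1-\frac1n\Big)^{i-1}=\lambda n\Lambda,\qquad\text{where }\lambda=1-\Big(1-\frac1n\Big)^n>0.63.$$

Since $s\ge0$ and $M\ge K_m(x_i,\cdot)$, Lemma C.1(b) gives $t_0\langle M,s\rangle_\mu\ge Pt_0^2$. Taking expectations and using $\|s\|_\mu^2=P$, we obtain

$$\|\mathbb E[t_0M]\|_\mu^2\ge P(\lambda n\Lambda)^2.\tag{8}$$

Let $M^{(i)}$ be the maximum defining $M$, restricted to $h\notin B_i$. Pointwise,

$$M^2\le\big(M^{(i)}_+\big)^2+\sum_{h\in B_i}K_m(f\circ h,\cdot)_+^2+K_m(x_i,\cdot)_-^2.$$

By Lemma C.1(a), $\|M\|_\mu^2\le\|M_+^{(i)}\|_\mu^2+(D+1)P$ for every $i$. Using this at the selected index gives

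$$t_0^2\|M\|_\mu^2\le(D+1)Pt_0^2+\sum_{i=1}^ns(x_i)^2\,\mathbf 1_{A_1}(x_i)\,\|M_+^{(i)}\|_\mu^2.$$

Now $M^{(i)}$ is independent of $x_i$, and $\mathbb E\|M_+^{(i)}\|_\mu^2\le Q$ because $M_+^{(i)}\le M_+$. Thus

$$\mathbb E\big[t_0^2\|M\|_\mu^2\big]\le n\Lambda\big((D+1)\lambda P+Q\big)\le n\Lambda DP(2\lambda+1.55).\tag{9}$$

The ratio of the right sides of (8) and (9) is

$$\frac{\lambda^2n\Lambda}{D(2\lambda+1.55)}>\frac{8\lambda^2}{2\lambda+1.55}\,P>1.05P.$$

Set $t=t_0/\sqrt{\mathbb Et_0^2}$. By (8), $\|\mathbb E[tM]\|_\mu^2\ge P\lambda n\Lambda\ge5P^2$. This proves (6) in the last case.

**Passing to the templates.** With exhaustive templates, $\nu=\mu$, and the proposition follows from (6) and Lemma C.1(d).

With sampled templates, consider

$$\varphi_1(y)=\big(\mathbb E[tM(y)]\big)^2,\qquad\varphi_2(y)=\mathbb E\big[t^2M(y)^2\big].$$

We have $0\le\varphi_1\le\varphi_2\le1$, and both functions have $\mu$-mean at least $P^2/4$. The variance of $\int\varphi_i\,d\nu$ is at most $T^{-1}\int\varphi_i\,d\mu$. By Chebyshev's inequality, both empirical means have relative error at most $1/250$, except with probability at most $8\cdot250^2/(TP^2)$. In that case, (6) and Lemma C.1(d) give

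$$P_{m+1}\ge\frac{\int\varphi_1\,d\nu}{\int\varphi_2\,d\nu}\ge\frac{249}{251}\cdot1.05P>1.04P.\qquad\square$$

### C.4 Growth of the Mean

*Proof of Proposition 4.5.* If $\widetilde\kappa<1/8$, then $|\widetilde\kappa-\kappa|>1/8$, and the claim holds for any $C_2\ge8$. Assume from now on that $\widetilde\kappa\ge1/8$.

Use Lemma C.2 with $j=1$ and $R=20$, so that $\gamma=1/19$ and $b(y)=\langle\bar u,u(y)\rangle$. Then $\int b\,d\nu=\widetilde\kappa$, $b^2\le\kappa$, and $\psi\ge\gamma>0$. Let $\alpha$ be the cosine of the angle between $N_{m+1}(f)$ and $\psi$ in $L^2(\nu)$. By (2),

$$\sqrt{\kappa_{m+1}}\ge\|\mathbb E\,\widehat N_{m+1}(f)\|\ge\mathbb E\alpha\ge\mathbb E\alpha_+^2-\Pr(\alpha<0).\tag{10}$$

For the first term, completing the square in $\|M\|_\nu$ gives $\alpha_+^2\|\psi\|_\nu^2\ge2\langle\psi,M\rangle_\nu-\|M\|_\nu^2$. Integrating (4) against $\nu$, we obtain

$$\mathbb E\alpha_+^2\ge\frac{4\big((1+\gamma)\widetilde\kappa-\gamma\kappa\big)}{(1+\gamma)^2+2(1-\gamma^2)\widetilde\kappa+(1-\gamma)^2\kappa}.\tag{11}$$

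Here the numerator is positive because $\widetilde\kappa\ge1/8$.

For the second term, put $Z(x)=\langle K_m(x,\cdot),\psi\rangle_\nu\big/\int\psi\,d\nu$, so that $Z\le1$. Since $\psi$ is an increasing affine function of $b$,

$$\int Z\,d\mu=\frac{\int b\psi\,d\nu}{\int\psi\,d\nu}\ge\widetilde\kappa.$$

Hence $\mu(Z<0)\le1-\widetilde\kappa$. If $\alpha<0$, then $Z(x_i)<0$ for every marked patch, because $M\ge K_m(x_i,\cdot)$ and $\psi>0$. By independence,

$$\Pr(\alpha<0)\le(1-\widetilde\kappa)^{200}.\tag{12}$$

The lower bound on $\sqrt{\kappa_{m+1}}$ given by (10)–(12) is a smooth function of $(\kappa,\widetilde\kappa)\in[1/4,1]\times[1/8,1]$. It is therefore Lipschitz in $\widetilde\kappa$ with an absolute constant, and it remains to evaluate it at $\widetilde\kappa=\kappa=z^2$, where $1/2\le z\le1$. Its value there is

$$\frac{361z^2}{100+261z^2}-(1-z^2)^{200}=z+\frac{z(261z-100)}{100+261z^2}(1-z)-(1-z^2)^{200}.$$

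The coefficient of $1-z$ is at least $15.25/361>0.042$. Also $(1-z^2)^{200}\le2(3/4)^{199}(1-z)\le0.002(1-z)$. The value is therefore at least $z+(1-z)/25$, as required. □

### C.5 The Depth at Which Compression Begins

*Proof of Theorem 4.2.* We proceed in three steps. All probabilities are conditional on the earlier layers, and all implied constants are absolute. With exhaustive templates, $\nu_m=\mu_m$ and no step can fail. Put

$$\eta_i=2^{-2^i}/40,\qquad\varepsilon_0=\eta_0^6/2.$$

**Step 1.** By Lemma C.1(c), $P_1\ge1/(2d)$. Apply Proposition 4.4 until $P_m\ge3/4$. This takes at most $1+\log(2d)/\log1.04$ layers. The total failure probability is at most

$$\sum_{i\ge0}\frac{4C_1d^2}{T\,(1.04)^{2i}}=O(d^2/T).$$

At the end, $\kappa_m\ge1/4$ by Lemma C.1(c).

**Step 2.** Suppose $1/4\le\kappa_m<1-\varepsilon_0$, so that $1-\sqrt{\kappa_m}\ge\varepsilon_0/2$. By Chebyshev's inequality, $|\widetilde\kappa_m-\kappa_m|\le\varepsilon_0/(100C_2)$ except with probability $O(1/T)$. Proposition 4.5 then gives

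$$1-\sqrt{\kappa_{m+1}}\le\tfrac{49}{50}\big(1-\sqrt{\kappa_m}\big).$$

After an absolutely bounded number of layers, and with total failure probability $O(1/T)$, we reach a layer $m_0=O(1+\log d)$ with $\kappa_{m_0}\ge1-\varepsilon_0$.

**Step 3.** At layer $m_0$, let $G=\{x\mid\|u(x)-\bar u\|^2\le\eta_0/2\}$. By the triangle inequality, $\delta(K_{m_0};G)\ge1-\eta_0$.

Put $p_i=1-\mu_{m_0+i}(G^{(i)})$. Since $\int\|u-\bar u\|^2d\mu_{m_0}=1-\kappa_{m_0}$, Markov's inequality gives $p_0\le\eta_0^5$. An input outside $G^{(i+1)}$ has two independent marked patches outside $G^{(i)}$, so $p_{i+1}\le p_i^2$. As $\eta_{i+1}=40\eta_i^2$, it follows that

$$p_i\le\eta_i^5\le2^{-2^i}\quad\text{for all }i\ge0.$$

By Chebyshev's inequality, the fraction of the templates at layer $m_0+i$ lying outside $G^{(i)}$ exceeds $\eta_i^2$ with probability at most

$$\frac{p_i}{T(\eta_i^2-p_i)^2}\le\frac{4\eta_i}T.$$

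These probabilities sum to $O(1/T)$. Suppose that none of these events occurs. If $\delta(K_{m_0+i};G^{(i)})\ge1-\eta_i$, then Lemma B.1 and (2) give

$$1-\delta\big(K_{m_0+i+1};G^{(i+1)}\big)\le8(\eta_i^2+4\eta_i^2)=\eta_{i+1}.$$

By induction, the architecture compresses from layer $m_0$. The three failure probabilities add up to $O(d^2/T)$. □

## References

[1] Benny Avelin and Anders Karlsson. Deep limits and cut-off phenomena for neural networks. arXiv:2104.10727, 2021.

[2] Rajendra Bhatia and Chandler Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.

[3] Jake Bouvrie, Tomaso Poggio, Lorenzo Rosasco, Steve Smale, and Andre Wibisono. Generalization and properties of the neural response. Technical Report MIT-CSAIL-TR-2010-051, Massachusetts Institute of Technology, 2010.

[4] Hadi Daneshmand, Jonas Kohler, Francis Bach, Thomas Hofmann, and Aurelien Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. arXiv:2003.01652, 2020.

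[5] Yihe Dong, Jean-Baptiste Cordonnier, and Andreas Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. In *Proceedings of the 38th International Conference on Machine Learning*, 2021.

[6] Rick Durrett. *Probability: Theory and Examples*. Fifth edition, Cambridge University Press, 2019.

[7] Bradley Efron and Charles Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[8] Amir Joudaki and Thomas Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.

[9] James Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

[10] Andrea Montanari and Emile Richard. Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62(3):1458–1484, 2016.

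[11] Judea Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14(2):113–138, 1980.

[12] Ben Poole, Subhaneil Lahiri, Maithra Raghu, Jascha Sohl-Dickstein, and Surya Ganguli. Exponential expressivity in deep neural networks through transient chaos. In *Advances in Neural Information Processing Systems 29*, 2016.

[13] Steve Smale, Lorenzo Rosasco, Jake Bouvrie, Andrea Caponnetto, and Tomaso Poggio. Mathematics of the neural response. *Foundations of Computational Mathematics*, 10(1):67–91, 2010.
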